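\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\Gr}{\operatorname{Gr}}
\newcommand{\St}{\operatorname{St}}
\newcommand{\Vol}{\operatorname{Vol}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cI}{\mathcal I}
\newcommand{\cM}{\mathcal M}
\newcommand{\cO}{\mathcal O}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\nF}[1]{\|#1\|_{\mathrm F}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Volume-sampled coordinates for Grassmann interpolation:\\
sharp and dimension-free error bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

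\begin{document}
\maketitle

\begin{abstract}
Each choice of $p$ out of $n$ rows defines a chart of the Grassmann manifold $\Gr(n,p)$ in which subspaces can be interpolated. Jensen and Zimmermann choose rows of maximum volume and bound the error on the manifold by about $2.58$ times the error in the coordinates, as long as both are small. We first replace this estimate by the optimal one, which holds globally.

We then bound the total interpolation error without reference to the coordinates. Suppose that a projector-valued curve satisfies $\|f^{(j)}\|_0\le j!\,L^j$ for $1\le j\le m$ and is interpolated at $m\ge2$ nodes, counted with multiplicity, in an interval of length $h$. For maximum-volume rows and fixed $m$, the worst-case constant in front of $(Lh)^m$, as $h\to0$, has the exact order $(p(n-p))^{(m-1)/2}$. This loss disappears when the rows are drawn by volume sampling from a single data point. If $6300Lh\le\sqrt\delta$, then with probability at least $1-\delta$ the error is at most $\delta^{-(m-1)/2}(800Lh)^m$ on the whole interval, for all $n$ and $p$. The proof rests on a Cauchy--Binet inequality for block minors. We also obtain the optimal asymptotic constant for linear interpolation when $n\ge p+3$, and a dimension-free bound for multivariate polynomial-reproducing schemes on small domains.
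\end{abstract}

\noindent\textbf{Keywords:} Grassmann manifold, interpolation, local coordinates, volume sampling, principal angles

\noindent\textbf{MSC Classification:} 15A15, 15B10, 65D05, 65F99, 53C30

\section{Introduction}

Parameter-dependent subspaces are a basic object of model reduction. A reduced basis is expensive to compute, so it is computed for a few parameter values and interpolated in between \cite{AF,BGW,CGV}. The underlying task is to approximate a function
\[
 f:D\to\Gr(n,p)
\]
with values in the Grassmann manifold of $p$-dimensional subspaces of $\R^n$, given samples of $f$ and possibly of its derivatives. The number $n$ is usually the size of a spatial discretization. It therefore matters how error constants grow with the dimensions.

Jensen and Zimmermann \cite{JZ} solve this task in the graph coordinates of \cite[Appendix C.4]{HM}. Their method has three stages.
\begin{itemize}
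\item[] Step 1: \textbf{Preprocessing.} Select a set $S$ of $p$ rows. Normalize each sampled basis so that these rows form the identity matrix. The other rows form the coordinate matrix $B$.
\item[] Step 2: \textbf{Interpolation.} Interpolate the coordinate matrices entry by entry.
\item[] Step 3: \textbf{Postprocessing.} Return the subspace $\varphi(\tilde B)$ that belongs to the interpolated matrix $\tilde B$.
\end{itemize}
They select $S$ by maximizing the absolute determinant of the corresponding block of a sample, which gives the \emph{maximum-volume (MV) coordinates}. Their main error estimate \cite[Theorem 2]{JZ} is
\begin{equation}\label{eq:JZ}
 \dist(\varphi(B),\varphi(\tilde B))\le\arcsin\big(c\,\nF{B-\tilde B}\big),\qquad c\le\sqrt{5/2}+1,
\end{equation}
provided that $\nF{B-\tilde B}<1/c$ and that the distance is less than $\pi/2$. It implies that the Euclidean order of convergence carries over to the manifold. However, the right-hand side of \eqref{eq:JZ} depends on the chart. The estimate does not tell how large the error is for a given function $f$, nor which rows make it small.

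\paragraph{Original contribution}
Theorem~\ref{thm:post} gives the best possible form of \eqref{eq:JZ}. It bounds each principal angle by the corresponding singular value of $B-\tilde B$, has no smallness hypothesis, and implies $\dist(\varphi(B),\varphi(\tilde B))\le\nF{B-\tilde B}$.

The main results cover all three steps together. Let $D$ be an interval of length $h$ that contains $m\ge2$ nodes, counted with multiplicity. We view $f$ as a curve of orthogonal projectors and assume that, for some $L>0$,
\begin{equation}\label{eq:A}
 f\in C^m(D,\Gr(n,p)),\qquad \|f^{(j)}(t)\|_0\le j!\,L^j\quad(t\in D,\ 1\le j\le m).
\end{equation}
This condition involves no chart. Let $U$ be an orthonormal basis of the first sample, and let $U_S$ consist of its rows in $S$.
\begin{itemize}
\item For any $S$ with $\kappa=\|U_S^{-1}\|_2\le 1/(45Lh)$, the error is at most $\kappa^{m-1}(50Lh)^m$ (Theorem~\ref{thm:any}). For MV coordinates this gives a factor of order $(p(n-p))^{(m-1)/2}$. That factor is attained, already on a geodesic (Proposition~\ref{prop:mv}).
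\item Draw $S$ with probability $\det(U_S)^2$, and let $6300Lh\le\sqrt\delta$. Then, with probability at least $1-\delta$, the error is at most
\[
 \delta^{-(m-1)/2}(800Lh)^m
\]
on all of $D$ (Theorem~\ref{thm:main}). Neither the bound nor the admissible step size depends on $n$ or $p$. The exponent of $\delta$ is optimal.
\item In the limit $h\to0$, the constant $800$ can be replaced by $4$. For linear interpolation and $n\ge p+3$, volume sampling attains in mean square the best asymptotic constant that any row selection can guarantee (Theorem~\ref{thm:asym} and Proposition~\ref{prop:lin}).
\item Independence of $n$ and $p$ persists, on small domains, for multivariate schemes that are linear in the sampled values and reproduce polynomials (Theorem~\ref{thm:multi}).
\end{itemize}
In \cite[Section 5]{JZ} it is asked how the row search should be extended to several matrices. For nearby samples of a smooth function, and with the interpolation error as the criterion, the results above give an answer: one random draw from one sample serves the whole data set.

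\paragraph{State of the art and related work}
The following lines of work are closest to ours.
\begin{enumerate}
\item For Riemannian normal coordinates, curvature bounds control the passage from the tangent space to the manifold \cite{Z20,Jac}. This is extended to Grassmannians of Hilbert spaces in \cite{ABSY}. Orders of convergence for schemes built from retractions or geodesics are proved in \cite{SK,Leung}.
\item The analysis of \cite{JZ} is carried over to Stiefel retractions in \cite{JZ26}, and high-degree Grassmann interpolation is treated in \cite{Niu}. Both papers give up row selection and use a Householder transformation to center the chart at a reference point. A centered Grassmann chart also has dimension-free error constants, see Remark~\ref{rem:center}. Our point is that selecting $p$ of the given coordinates already suffices, even when every block $U_S$ has a large inverse.
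\item The Riemannian metric in graph coordinates is classical \cite{Wong}, and the Lipschitz constant $1$ of $\varphi$ can be read off from it. Theorem~\ref{thm:post} supplies the exact bound for finite differences.
\item The bound $\|U_S^{-1}\|_2\le\sqrt{1+p(n-p)}$ for a block of maximum volume is from \cite{GTZ}. Volume sampling \cite{DRVW} is an established alternative to maximization in least squares \cite{DW} and in column selection and empirical interpolation \cite{CK,Epp}. Those analyses use first and second moments of expressions in which $U_S^{-1}$ occurs once. The interpolation error of order $m$ contains products with up to $m-1$ such factors. Lemma~\ref{lem:CB} is what allows us to control them.
\end{enumerate}
We know of no earlier error bound for interpolation in row-selected coordinates that is independent of the dimensions under a chart-free hypothesis such as \eqref{eq:A}.

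\paragraph{Organisation of the paper}
Section~\ref{sec:back} collects the background. Section~\ref{sec:main} introduces the coordinates and proves the upper bounds. Section~\ref{sec:ex} contains the examples that show their sharpness, and Section~\ref{sec:sum} concludes. An estimate for derivatives is proved in Appendix~\ref{app:center}.

\paragraph{Notation}
Throughout, $1\le p<n$, and $S$ denotes a subset of $\{1,\dots,n\}$ with $p$ elements.

\medskip
\noindent
\begin{tabular}{@{}ll@{}}
Symbol & meaning\\ \hline
$\St(n,p)$ & matrices $U\in\R^{n\times p}$ with $U^TU=I_p$\\
$\Gr(n,p)$ & orthogonal projectors of rank $p$ on $\R^n$\\
$[Y]$ & orthogonal projector onto the range of $Y$\\
$\|\cdot\|_2$, $\nF{\cdot}$, $\|\cdot\|_0$ & spectral norm, Frobenius norm, canonical norm $\nF{\cdot}/\sqrt2$\\
$Y^*$, $\adj(Y)$, $\otimes$ & conjugate transpose, adjugate, Kronecker product\\
$Y_S$ & rows of $Y$ indexed by $S$; if $Y$ has several block rows\\
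 & of height $n$, the rows $S$ are kept in each of them\\
$\cI g$ & Lagrange--Hermite interpolation polynomial of $g$\\
$\hat f_S$ & interpolant of $f$ in the chart given by $S$
\end{tabular}

\section{Background}\label{sec:back}

\subsection{The Grassmann manifold}

We refer to \cite{BZA} for the following facts. Let $P=UU^T$ with $U\in\St(n,p)$, and let $\tilde P\in\Gr(n,p)$. The principal angles $\pi/2\ge\theta_1\ge\dots\ge\theta_p\ge0$ between $P$ and $\tilde P$ are the angles whose sines are the singular values of $(I-\tilde P)U$. They satisfy
\begin{equation}\label{eq:dist}
 \dist(P,\tilde P)^2=\sum_{k=1}^p\theta_k^2,\qquad
 \|P-\tilde P\|_0^2=\sum_{k=1}^p\sin^2\theta_k,
\end{equation}
where $\dist$ is the Riemannian distance induced by $\|\cdot\|_0$. The tangential component at $P$ of a symmetric matrix $H$ has canonical norm $\nF{(I-P)HU}$. The differential of $Y\mapsto[Y]$ at $U$ sends $V\in\R^{n\times p}$ to a tangent vector of canonical norm $\nF{(I-P)V}$.

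The chart given by $S$ is $\Psi_S([Y])=Y_{S^c}Y_S^{-1}$. It is defined where $Y_S$ is invertible. Up to a permutation of the rows, its inverse is
\[
 \varphi(B)=\left[\begin{pmatrix}I_p\\ B\end{pmatrix}\right],\qquad B\in\R^{(n-p)\times p}.
\]

\subsection{Lagrange and Hermite interpolation}\label{sec:interp}

Let $D$ be a compact interval of length $h>0$ and let $t_1,\dots,t_m\in D$, $m\ge2$. Repeated nodes stand for derivative data. We write $\cI g$ for the polynomial of degree less than $m$ that interpolates a matrix-valued function $g$ at these nodes. With $\omega(t)=\prod_i(t-t_i)$, the divided differences satisfy \cite{dB}
\begin{equation}\label{eq:dd}
 g(t)-\cI g(t)=\omega(t)\,g[t_1,\dots,t_m,t],\qquad
 \nF{g[s_0,\dots,s_j]}\le\frac1{j!}\max_D\nF{g^{(j)}}.
\end{equation}
Suppose that all samples $f(t_i)$ lie in the domain of $\Psi_S$. The interpolant of \cite{JZ} is then $\hat f_S=\Psi_S^{-1}\circ\cI(\Psi_S\circ f)$. Since $\cI$ reproduces constants, any smooth frame $Y$ with $f=[Y]$ gives
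\begin{equation}\label{eq:fhat}
 \hat f_S(t)=\big[\cI(YY_S^{-1})(t)\big].
\end{equation}
The two-point Lagrange and Hermite schemes of \cite{JZ} have $m=2$ and $m=4$.

\subsection{Two facts on holomorphic maps}

Let $F$ be matrix-valued and holomorphic near a closed polydisc in $\C^k$ centered at $0$.
\begin{itemize}
\item[(S)] \emph{Schwarz lemma.} Suppose that all radii equal $\rho$, that $\nF F\le K$ on the polydisc, and that $F=\cO(\nu^m)$ as $\nu=\max_i|z_i|\to0$. Then $\nF F\le K(\nu/\rho)^m$ on the polydisc.
\item[(P)] \emph{Poisson bound.} Let $c>0$. On the polydisc with halved radii, $\nF F^c$ is at most $3^k$ times its mean over the distinguished boundary torus of the full polydisc.
\end{itemize}
For (S), restrict $F$ to complex lines through $0$. For (P), note that $\nF F^c$ is subharmonic in each variable and that the Poisson kernel is at most $3$ at half the radius.

\section{Volume-sampled coordinates for interpolation on the Grassmann manifold}\label{sec:main}

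We begin with the sampling rule and the determinant inequality behind it. Next we settle the postprocessing error. We then express the effect of the row selection as a Schur complement and estimate it.

\subsection{Basic construction and properties}

For $U\in\St(n,p)$, the Cauchy--Binet formula gives $\sum_S\det(U_S)^2=1$. We write $S\sim\Vol(U)$ if $S$ is drawn with probability $\det(U_S)^2$, and we call $\Psi_S$ a \emph{volume-sampled chart}. The distribution depends only on $[U]$. The following known procedure draws from it in $\cO(np^2)$ operations \cite{HKPV,CK,Epp}.

\begin{quote}
\textbf{Algorithm 1} (row selection). Start with $V=U$ and $S=\emptyset$. Repeat $p$ times:
\begin{enumerate}
\item Draw a row $v^T$ of $V$ with probability $\|v\|_2^2/\nF V^2$ and add its index to $S$.
\item Replace $V$ by $V(I_p-vv^T/\|v\|_2^2)$.
\end{enumerate}
\end{quote}
All other parts of the method of \cite{JZ} stay unchanged.

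The next lemma extends the Cauchy--Binet formula to minors in which rows are selected in groups of $d$. For $p=1$ it is Minkowski's determinant inequality. Its proof follows the elimination in Algorithm~1.

\begin{lemma}\label{lem:CB}
Let $d\ge1$, and let $W\in\C^{dn\times dp}$ be viewed as $d$ block rows of height $n$. Then
\[
 \sum_S|\det W_S|^{2/d}\le\det(W^*W)^{1/d}.
\]
\end{lemma}
\begin{proof}
We use induction on $p$. For $p=0$ both sides equal $1$. If $W$ is rank deficient, both sides vanish. Multiplying $W$ from the right by an invertible matrix scales both sides by the same factor, so we may assume $W^*W=I_{dp}$.

Let $W_i\in\C^{d\times dp}$ consist of the $i$th row of each block row. Choose a unitary $Q_i$ with $W_iQ_i=(A_i,\,0)$, where $A_i\in\C^{d\times d}$. The last $d(p-1)$ columns of $WQ_i$ vanish in the $d$ rows with index $i$. Deleting these rows from them leaves a matrix $W^{(i)}$ with orthonormal columns. For $S\ni i$, block triangularity gives
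\[
 |\det W_S|=|\det A_i|\;\big|\det W^{(i)}_{S\setminus\{i\}}\big|.
\]
The induction hypothesis and the arithmetic--geometric mean inequality for the squared singular values of $A_i$ yield
\[
 \sum_{S\ni i}|\det W_S|^{2/d}\le|\det A_i|^{2/d}\le\frac{\nF{A_i}^2}d=\frac{\nF{W_i}^2}d .
\]
Now sum over $i$. Each $S$ is counted $p$ times on the left, and the right-hand sides add up to $\nF W^2/d=p$.
\end{proof}

\subsection{From coordinate distances to manifold distances}

Put $r=\min\{p,n-p\}$ and
\[
 \chi(\sigma)=2\arctan\frac{\min\{\sigma,2\}}2,\qquad\sigma\ge0 .
\]

\begin{theorem}\label{thm:post}
Let $B,\tilde B\in\R^{(n-p)\times p}$, and let $\sigma_1\ge\dots\ge\sigma_p$ be the singular values of $B-\tilde B$, padded with zeros. The principal angles between $\varphi(B)$ and $\varphi(\tilde B)$ satisfy
\begin{equation}\label{eq:angles}
 \theta_k\le\chi(\sigma_k),\qquad k=1,\dots,p.
\end{equation}
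Consequently,
\begin{equation}\label{eq:modulus}
 \dist(\varphi(B),\varphi(\tilde B))\le\sqrt r\;\chi\Big(\frac{\nF{B-\tilde B}}{\sqrt r}\Big)\le\nF{B-\tilde B}.
\end{equation}
For each prescribed difference $B-\tilde B$, some pair gives equality in \eqref{eq:angles} for all $k$. For each prescribed value of $\nF{B-\tilde B}$, some pair gives equality in the first inequality of \eqref{eq:modulus}.
\end{theorem}
\begin{proof}
If $\sigma_k\ge2$, then $\chi(\sigma_k)=\pi/2$ and \eqref{eq:angles} is trivial. Let $\sigma_k<2$. Take a unit vector $x$ in the span of the right singular vectors of $B-\tilde B$ with indices $k,\dots,p$. The points $y=(x,Bx)$ and $\tilde y=(x,\tilde Bx)$ have distance $s\le\sigma_k$. If $s>0$, the line through them has distance $a\ge1$ from the origin, since all its points have first component $x$. Hence, for some $u_0\in\R$,
\[
 \angle(y,\tilde y)=\int_{u_0}^{u_0+s}\frac{a\,du}{a^2+u^2}\le2\arctan\frac s{2a}\le\chi(\sigma_k)<\frac\pi2 .
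\]
Thus $\|(I-\varphi(\tilde B))y\|_2\le\|y\|_2\sin\chi(\sigma_k)$ on a subspace of dimension $p-k+1$ of the range of $\varphi(B)$. The Courant--Fischer theorem gives \eqref{eq:angles}.

For $0<u<4$, the function $u\mapsto\chi(\sqrt u)^2$ has derivative $\arctan(v)/(v(1+v^2))$, where $v=\sqrt u/2$. This derivative is positive and decreasing, and the function is constant for $u\ge4$. So it is concave. Since $\sigma_k=0$ for $k>r$, Jensen's inequality and \eqref{eq:dist} give \eqref{eq:modulus}.

For sharpness, write the prescribed difference in its SVD $\sum_{k\le r}\sigma_ku_kv_k^T$ and set
\[
 B=\sum_{k\le r}a_ku_kv_k^T,\qquad\tilde B=\sum_{k\le r}(a_k-\sigma_k)u_kv_k^T .
\]
Here $a_k=\sigma_k/2$ if $\sigma_k\le2$, and otherwise $a_k$ is a real root of $a(a-\sigma_k)=-1$. Apart from a common orthogonal summand, the two subspaces split into lines of slopes $a_k$ and $a_k-\sigma_k$ in $r$ mutually orthogonal planes. These lines enclose the angles $\chi(\sigma_k)$. The choice $\sigma_1=\dots=\sigma_r$ proves the last claim.
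\end{proof}

By orthogonal invariance, for $U\in\St(n,p)$ and $U^TX=U^T\tilde X=0$,
\begin{equation}\label{eq:lip}
 \dist([U+X],[U+\tilde X])\le\nF{X-\tilde X}.
\end{equation}
We will apply Theorem~\ref{thm:post} in this centered form. Applying it in the chart $\Psi_S$ itself cannot give a dimension-free bound, see Section~\ref{sec:coord}. The centered coordinates serve only for the analysis and are never computed. Their derivatives are controlled by the next lemma, which is proved in Appendix~\ref{app:center}. From now on,
\[
 \lambda=\tfrac52L .
\]

\begin{lemma}\label{lem:center}
Assume \eqref{eq:A}, $0\in D$ and $Lh\le1/10$, and let $f(0)=UU^T$ with $U\in\St(n,p)$. Then $f=[U+X]$ for a unique $X\in C^m(D,\R^{n\times p})$ with $U^TX=0$. It satisfies $X(0)=0$ and
\[
 \nF{X^{(j)}(t)}\le\tfrac12\,j!\,\lambda^j\qquad(t\in D,\ 1\le j\le m).
\]
\end{lemma}

\subsection{The data processing error as a Schur complement}

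Fix $U\in\St(n,p)$ and $d\ge1$. Consider complex matrices
\begin{equation}\label{eq:block}
 \bX=\begin{pmatrix}X_0&R\\ C&M\end{pmatrix}\in\C^{(d+1)n\times(d+1)p},\qquad
 X_0\in\C^{n\times p},\qquad(I_{d+1}\otimes U^T)\bX=0 .
\end{equation}
Put $\bY=I_{d+1}\otimes U+\bX$ and $W=I_d\otimes U+M$. For $\det U_S\ne0$, define
\[
 \beta_S=\frac{\det W_S}{(\det U_S)^d},\qquad
 N_S=\frac{R\adj(W_S)\,C_S}{(\det U_S)^d},\qquad
 G_S=\frac{N_S}{\beta_S}=RW_S^{-1}C_S,
\]
the last one only if $\beta_S\ne0$. Note that $U^TG_S=0$.

Suppose that $\bY_S$ and $W_S$ are invertible, and let the subscript $11$ denote the leading block. By block elimination, the first block column of $\bY_S^{-1}$ is
$\big(\begin{smallmatrix}I_p\\-W_S^{-1}C_S\end{smallmatrix}\big)(\bY_S^{-1})_{11}$, and $(\bY_S^{-1})_{11}$ is the inverse of the Schur complement of $W_S$ in $\bY_S$. Hence
\begin{equation}\label{eq:schur}
 (\bY\bY_S^{-1})_{11}=(U+X_0-G_S)\,(\bY_S^{-1})_{11},\qquad
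 \det W_S=\det\bY_S\cdot\det(\bY_S^{-1})_{11}.
\end{equation}
Under volume sampling, the numerator and the denominator of $G_S$ have dimension-free moments of order $2/d$.

\begin{lemma}\label{lem:mom}
Let $\bX$ be as in \eqref{eq:block} and let $S\sim\Vol(U)$. Then
\[
 \E|\beta_S|^{2/d}\le e^{\nF M^2/d},\qquad
 \E\nF{N_S}^{2/d}\le\Big(4\nF R^2\nF C^2\,e^{\nF M^2}\Big)^{1/d}.
\]
Both right-hand sides are at most $\exp(\nF\bX^2/d)$.
\end{lemma}
\begin{proof}
In both expectations the probability $\det(U_S)^2$ cancels the normalization. We have $W^*W=I+M^*M$, so $\det(W^*W)\le e^{\nF M^2}$. The first bound follows from Lemma~\ref{lem:CB}.

Let $y\in\C^{dn}$, let $x\in\C^{dp}$ be a unit vector, and complete $x$ to a unitary matrix $(x,Q)$. Cramer's rule gives $|x^*\adj(W_S)y_S|=|\det(y,WQ)_S|$. The Gram determinant of $(y,WQ)$ is at most
\[
 \|y\|_2^2\det(I+Q^*M^*MQ)\le\|y\|_2^2\,e^{\nF M^2}.
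\]
By Lemma~\ref{lem:CB} and homogeneity, for all $x$ and $y$,
\begin{equation}\label{eq:bil}
 \sum_S|x^*\adj(W_S)y_S|^{2/d}\le\Big(\|x\|_2^2\|y\|_2^2\,e^{\nF M^2}\Big)^{1/d}.
\end{equation}

We pass to the Frobenius norm by Gaussian averaging. Let $g\in\C^n$ and $\tilde g\in\C^p$ have independent standard complex Gaussian entries, and write $\E_g$ for the mean over both. Each $|g_i|^2$ is exponentially distributed with mean $1$, so $\E_g\log|g_i|^2=-\gamma$, where $\gamma=0.577\ldots$ is Euler's constant. Let $A\in\C^{n\times p}\setminus\{0\}$ have singular values $s_i$. Unitary invariance and the concavity of the logarithm, used with the weights $s_i^2/\nF A^2$, give
\[
 \E_g\log|g^*A\tilde g|^2=-\gamma+\E_g\log\sum_is_i^2|\tilde g_i|^2\ge\log\nF A^2-2\gamma .
\]
Since $e^{2\gamma}<4$, Jensen's inequality implies
\[
 \nF A^{2/d}\le4^{1/d}\,\E_g|g^*A\tilde g|^{2/d}.
\]
This also holds for $A=0$. Apply it to $A=R\adj(W_S)C_S$, sum over $S$, and use \eqref{eq:bil} with $x=R^*g$ and $y=C\tilde g$. As $1/d\le1$,
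\[
 \E_g\big(\|R^*g\|_2^2\|C\tilde g\|_2^2\big)^{1/d}\le\big(\nF R^2\nF C^2\big)^{1/d},
\]
and the second bound follows. The last claim follows from $4ab\le(a+b)^2\le e^{a+b}$ for $a,b\ge0$.
\end{proof}

For $d=1$, the first bound states that
\begin{equation}\label{eq:alpha}
 \E\left|\frac{\det(U+V)_S}{\det U_S}\right|^2\le e^{\nF V^2}
 \qquad\text{for }V\in\C^{n\times p}\text{ with }U^TV=0.
\end{equation}

We now bring the interpolant into the form \eqref{eq:schur}. The device is Opitz's representation of divided differences by functions of a bidiagonal matrix \cite{Opitz,dB}. We also replace the step size $h$ and the evaluation point $t$ by complex variables $z$ and $w$.

\begin{lemma}\label{lem:rep}
Assume \eqref{eq:A}, $t_1=0$ and $h\le\rho\le1/(45L)$. Let $U$ and $X$ be as in Lemma~\ref{lem:center}, and set
\[
 d=m-1,\qquad\tau_i=t_i/h,\qquad\Delta=\cI X,\qquad\varepsilon=\tfrac58\cdot45L\rho .
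\]
There is a polynomial map $(z,w)\mapsto\bX(z,w)$ of the form \eqref{eq:block}, independent of $S$ and with $X_0=\Delta(w)$, that has the following properties. In (ii) and (iii), $U_S$ is invertible and $\alpha_S(w)=\det(U+\Delta(w))_S/\det U_S$.
\begin{itemize}
\item[(i)] For $|z|,|w|\le\rho$, the norms $\|\bX\|_2$, $\nF{X_0}$, $\nF R$ and $\nF C$ are at most $\varepsilon$, and $\nF\bX\le\sqrt m\,\varepsilon$.
\item[(ii)] We have $\alpha_S(0)=\beta_S(0,0)=1$. As $\nu=\max\{|z|,|w|\}\to0$, the functions $G_S$, $N_S$ and
\[
 H_S(z,w)=\alpha_S(w)\beta_S(z,w)-\prod_{i=1}^m\alpha_S(z\tau_i)
\]
are $\cO(\nu^m)$.
\item[(iii)] If $\alpha_S(t_i)\ne0$ for all $i$, then $\hat f_S$ is defined. If moreover $t\in D$ and $\beta_S(h,t)\ne0$, then
\[
 \dist(f(t),\hat f_S(t))\le\tfrac12(\lambda h)^m+\nF{G_S(h,t)}.
\]
\end{itemize}
\end{lemma}
\begin{proof}
Let $\cI_z$ denote interpolation at the nodes $z\tau_1,\dots,z\tau_m$, and put
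\[
 b_j(s)=(4\rho)^{-j}\prod_{i\le j}(s-z\tau_i),\qquad j=1,\dots,d.
\]
For a scalar function $g$ that is holomorphic near the nodes, consider the map $\pi\mapsto\cI_z(g\pi)$ on the polynomials of degree less than $m$. Let $\cM(g)$ be its matrix in the basis
\[
 1,\quad b_1-b_1(w),\quad\dots,\quad b_d-b_d(w).
\]
For matrix-valued $g$, set $\cM(g)=\sum_{a,b}\cM(g_{ab})\otimes e_ae_b^T$. The map $\cM$ is linear and multiplicative, sends a constant matrix $A$ to $I_m\otimes A$, and satisfies $\cM(g)_S=\cM(g_S)$. The first coordinate of a polynomial $\pi$ in our basis is $\pi(w)$. Therefore
\begin{equation}\label{eq:lead}
 \cM(g)_{11}=(\cI_zg)(w).
\end{equation}
In the Newton basis $1,b_1,\dots,b_d$, multiplication by $s$ has the lower bidiagonal matrix $J$ with diagonal entries $z\tau_i$ and subdiagonal entries $4\rho$. Hence
\[
 \cM(s)=T^{-1}JT,\qquad T^{\pm1}=I_m\mp e_1\big(0,b_1(w),\dots,b_d(w)\big).
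\]
In particular, $\det\cM(g)=\prod_i\det g(z\tau_i)$ for every square matrix polynomial $g$.

We define $\bX=\cM(\Delta)$. The Newton form of $\Delta$ has the coefficients $\Delta_j=X[t_1,\dots,t_{j+1}]$. They satisfy $\Delta_0=0$, $U^T\Delta_j=0$ and, by \eqref{eq:dd} and Lemma~\ref{lem:center}, $\nF{\Delta_j}\le\lambda^j/2$. Thus
\[
 \bX=\sum_{j=1}^dA_j\otimes\Delta_j,\qquad A_j=T^{-1}\Big(\prod_{i\le j}(J-t_iI_m)\Big)T .
\]
This is a polynomial in $(z,w)$ of the form \eqref{eq:block}, and $X_0=\Delta(w)$ by \eqref{eq:lead}.

(i) For $|z|,|w|\le\rho$ we have $|b_j(w)|\le2^{-j}$. So $\|T\|_2\|T^{-1}\|_2\le(1+1/\sqrt3)^2<5/2$. Also $\|J-t_iI_m\|_2\le6\rho$ and $6\rho\lambda=15L\rho\le1/3$. Hence
\[
 \sum_j\|A_j\|_2\nF{\Delta_j}\le\frac54\cdot\frac{15L\rho}{1-15L\rho}\le\varepsilon .
\]
Each row and each column of $A_j$ has Euclidean norm at most $\|A_j\|_2$, and $\nF{A_j}\le\sqrt m\|A_j\|_2$. All bounds in (i) follow.

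(ii) Let $Y=U+\Delta$, so that $\bY=\cM(Y)$. At $(0,0)$ we have $T=I_m$, and $J$ is strictly lower triangular. Since $\Delta(0)=0$, the matrix $\bX(0,0)$ is strictly block lower triangular. Thus $\alpha_S(0)=\beta_S(0,0)=1$.

Whenever $\beta_S(z,w)$ and all $\alpha_S(z\tau_i)$ are nonzero, \eqref{eq:schur} and \eqref{eq:lead} give
\begin{align}
 \cI_z(YY_S^{-1})(w)&=\big(Y(w)-G_S(z,w)\big)\;\cI_z(Y_S^{-1})(w),\label{eq:rep1}\\
 \det W_S&=\det\big(\cI_z(Y_S^{-1})(w)\big)\prod_i\det Y_S(z\tau_i).\label{eq:rep2}
\end{align}
This applies near $(0,0)$. For $g$ holomorphic near $0$, we have $(\cI_zg)(w)=g(w)+\cO(\nu^m)$. Use this for $g=YY_S^{-1}$ and $g=Y_S^{-1}$. Then \eqref{eq:rep1} yields $G_S=\cO(\nu^m)$, and so $N_S=\beta_SG_S=\cO(\nu^m)$. Multiplying \eqref{eq:rep2} by $\det Y_S(w)/(\det U_S)^m$ yields $H_S=\cO(\nu^m)$.

(iii) For $z=h$ the nodes are $t_1,\dots,t_m$. The frames $Y$ and $U+X$ have the same Lagrange--Hermite data at these nodes. So the samples lie in the domain of $\Psi_S$, and $Y$ may be used in \eqref{eq:fhat}. The right factor in \eqref{eq:rep1} is invertible by \eqref{eq:rep2}. Therefore
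\[
 \hat f_S(t)=[U+\Delta(t)-G_S(h,t)].
\]
Now apply \eqref{eq:lip}, together with the bound $\nF{X(t)-\Delta(t)}\le\frac12(\lambda h)^m$ from \eqref{eq:dd}.
\end{proof}

\begin{remark}\label{rem:center}
The curve $[U+\Delta]$ is the interpolant in the chart centered at $U$, that is, in the kind of chart used in \cite{Niu}. Under the hypotheses of Lemma~\ref{lem:center}, its error is at most $\frac12\lambda^m|\omega(t)|$. The term $G_S$ is exactly the price of selecting rows instead of rotating the data.
\end{remark}

\subsection{Error bounds for Lagrange and Hermite interpolation}

In the next two theorems, $f$ satisfies \eqref{eq:A} on an interval $D$ of length $h$, the nodes $t_1,\dots,t_m\in D$ are arbitrary, $m\ge2$, and $f(t_1)=UU^T$ with $U\in\St(n,p)$. In the proofs we translate $D$ so that $t_1=0$. We first treat an arbitrary chart.

\begin{theorem}\label{thm:any}
Let $U_S$ be invertible and let $\kappa=\|U_S^{-1}\|_2$. If $45\kappa Lh\le1$, then $\hat f_S$ is defined and
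\[
 \max_{t\in D}\dist(f(t),\hat f_S(t))\le\kappa^{m-1}(50Lh)^m .
\]
\end{theorem}
\begin{proof}
Since $\kappa\ge1$, Lemma~\ref{lem:rep} applies with $\rho=1/(45\kappa L)$ and $\varepsilon=5/(8\kappa)$. For $|z|,|w|\le\rho$, the Neumann series shows that $\alpha_S(w)\ne0$ and $\|W_S^{-1}\|_2\le8\kappa/3$. Thus $G_S$ is holomorphic near this bidisc, and on it
\[
 \nF{G_S}\le\frac{8\kappa}3\,\varepsilon^2=\frac{25}{24\kappa}.
\]
By (ii) and (S), $\nF{G_S(h,t)}\le\frac{25}{24}\kappa^{m-1}(45Lh)^m$ for $t\in D$. The claim follows from (iii), because $\frac{25}{24}45^m+\frac12(\frac52)^m\le50^m$ for $m\ge2$.
\end{proof}

If $S$ has maximum volume in $U$, then $\kappa^2\le1+p(n-p)$ by \cite[Lemma 2.1]{GTZ}. Section~\ref{sec:mv} shows that the resulting growth with the dimensions does occur. Our main result removes it.

\begin{theorem}\label{thm:main}
Let $0<\delta<1$, let $6300Lh\le\sqrt\delta$, and draw $S\sim\Vol(U)$. With probability at least $1-\delta$, the interpolant $\hat f_S$ is defined and
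\begin{equation}\label{eq:main}
 \max_{t\in D}\dist(f(t),\hat f_S(t))\le\delta^{-(m-1)/2}\,(800Lh)^m .
\end{equation}
If $6300Lh\le1$, then at least one $S$ satisfies \eqref{eq:main} with $\delta=1$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:rep} with $\rho=1/(45L)$, so that $\varepsilon=5/8$. For $|z|,|w|\le\rho$ we then have $\nF{\Delta(w)}^2\le25/64$ and $\nF\bX^2/d\le25/32$. Define
\[
 \kappa_S^2=\max_{|z|,|w|\le\rho/2}\ \max\Big\{|\alpha_S(w)|^2,\ |\beta_S(z,w)|^{2/d},\ \nF{N_S(z,w)}^{2/d}\Big\}.
\]
The functions $\alpha_S$, $\beta_S$ and $N_S$ are polynomials, so (P) bounds each of the three maxima by a boundary mean. We take expectations and use \eqref{eq:alpha} and Lemma~\ref{lem:mom} at each boundary point. This gives
\[
 \E\,\kappa_S^2\le3e^{25/64}+18e^{25/32}<49 .
\]
Put $\kappa=7/\sqrt\delta$. By Markov's inequality, $\kappa_S\le\kappa$ with probability at least $1-\delta$. For $\delta=1$, at least one $S$ with $\det U_S\ne0$ has this property. Fix such an $S$. On the bidisc of radius $\rho/2$,
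\[
 |\alpha_S-1|\le2\kappa,\qquad|H_S|\le2\kappa^m,\qquad\nF{N_S}\le\kappa^{m-1}.
\]

Let $\eta=2h/\rho=90Lh$. The hypothesis on $h$ says that $\kappa\eta\le1/10$. By (ii) and (S), for all $t\in D$,
\[
 |\alpha_S(t)-1|\le\tfrac15,\qquad|H_S(h,t)|\le2\cdot10^{-m},\qquad\nF{N_S(h,t)}\le\kappa^{m-1}\eta^m .
\]
In particular, $\hat f_S$ is defined. Since $\alpha_S(t_1)=1$, the definition of $H_S$ gives
\[
 |\beta_S(h,t)|\ge\frac56\Big(\Big(\frac45\Big)^{m-1}-2\cdot10^{-m}\Big)
 \ge\frac56\cdot\frac{39}{40}\Big(\frac45\Big)^{m-1}\ge\Big(\frac45\Big)^m .
\]
Therefore
\[
 \nF{G_S(h,t)}\le\kappa^{m-1}\Big(\frac{5\eta}4\Big)^m=\frac17\,\delta^{-(m-1)/2}(787.5\,Lh)^m .
\]
Adding $\frac12(\frac52Lh)^m$ as in (iii) proves \eqref{eq:main}.
\end{proof}

\begin{remark}
The draw uses neither the other samples nor the values of $L$ and $m$. A longer interval can be divided into pieces, each with its own set $S$. The number of pieces needed for a given accuracy is then bounded independently of $n$ and $p$. With the cubic Hermite scheme the composite curve is of class $C^1$, because values and velocities at the nodes are matched in every chart.
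\end{remark}

\subsection{The asymptotic error constant}

We have not optimized the numbers in Theorem~\ref{thm:main}, and much smaller ones hold as $h\to0$. Let $f$ satisfy \eqref{eq:A} on some interval $[0,h_0]$, with $f(0)=UU^T$. Fix $\tau_1=0$ and $\tau_2,\dots,\tau_m\in[0,1]$, and interpolate at $t_i=h\tau_i$. For invertible $U_S$, define
\[
 \Gamma_S=\lim_{h\to0}\ \frac{\max_{t\in[0,h]}\dist(f(t),\hat f_S(t))}{\max_{t\in[0,h]}|\omega(t)|}.
\]
The denominator is $h^2/4$ for the two-point Lagrange scheme and $h^4/16$ for the two-point Hermite scheme.

\begin{theorem}\label{thm:asym}
The limit $\Gamma_S$ exists. For $S\sim\Vol(U)$, the following hold.
\begin{itemize}
\item[(a)] For $0<\delta<1$, we have $\Gamma_S\le\delta^{-(m-1)/2}(4L)^m$ with probability at least $1-\delta$. At least one $S$ satisfies $\Gamma_S\le(4L)^m$.
\item[(b)] Let $m=2$. Let $v$ and $a$ be the canonical norms of the velocity and of the covariant acceleration of $f$ at $0$. Then $\E\,\Gamma_S^2\le a^2/4+v^4$.
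\end{itemize}
\end{theorem}
\begin{proof}
Near $0$, let $X$ be as in Lemma~\ref{lem:center}, and put $V=(U+X)_S^{-1}U_S$ and $Z=(U+X)V$. Then $f=[Z]$, $\hat f_S=[\cI Z]$ and $Z(0)=U$. Write $X_j$, $V_j$, $Z_j$ for the Taylor coefficients at $0$. By \eqref{eq:dd},
\[
 Z(t)-\cI Z(t)=\omega(t)(Z_m+o(1))
\]
uniformly on $[0,h]$. Using \eqref{eq:dist} and the differential of $Y\mapsto[Y]$ at $U$, we see that $\Gamma_S$ exists and equals $\nF{(I-UU^T)Z_m}$.

Let $d=m-1$. Let $R=(X_d,\dots,X_1)$, let $C$ be the block column with entries $X_1,\dots,X_d$, and let $M$ be the $d\times d$ block matrix with blocks $X_{i-j}$ for $i>j$ and zero blocks otherwise. Compare coefficients in $(U+X)_SV=U_S$. This shows that $V_0=I_p$ and that $V_1,\dots,V_d$ are the blocks of $-W_S^{-1}C_S$, where $W=I_d\otimes U+M$. Here $\beta_S=1$. Since $(I-UU^T)Z=XV$, we obtain
\begin{equation}\label{eq:Gamma}
 \Gamma_S=\nF{X_m-RW_S^{-1}C_S}=\nF{X_m-N_S}.
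\end{equation}

(a) The quantities $\Gamma_S$ and $L^m$ scale in the same way under dilations of $t$, so we may assume $\lambda^2=2/3$. Then $4L>1.3>e^{1/4}$ and $\nF{X_j}^2\le\frac14(\frac23)^j$. Hence
\[
 \nF R^2=\nF C^2\le\tfrac12,\qquad\nF M^2\le\tfrac d2,\qquad\nF{X_m}\le\tfrac13 .
\]
Lemma~\ref{lem:mom} gives $\E\nF{N_S}^{2/d}\le e^{1/2}$. With probability at least $1-\delta$, and for at least one $S$ if $\delta=1$, it follows that
\[
 \Gamma_S\le\tfrac13+1.3^{\,d}\delta^{-d/2}\le1.3^{\,m}\delta^{-d/2}\le(4L)^m\delta^{-d/2}.
\]

(b) By \eqref{eq:X12} in the appendix, $\nF{X_1}=v$ and $\nF{X_2}=a/2$. We use the usual moment computation for volume sampling, cf.\ \cite{DW}. For $y\in\R^n$ with $U^Ty=0$, let $U^j$ be $U$ with its $j$th column replaced by $y$. By Cramer's rule, $\det U^j_S$ is the $j$th entry of $\adj(U_S)y_S$. The Cauchy--Binet formula gives
\[
 \sum_S\det U_S\det U_S^j=0,\qquad
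 \sum_S\det U_S^i\det U_S^j=\begin{cases}\|y\|_2^2,&i=j,\\0,&i\ne j.\end{cases}
\]
Apply this to the columns of $X_1$. For $A_S=\adj(U_S)(X_1)_S$ we get $\sum_S\det(U_S)A_S=0$ and $\sum_SA_SA_S^T=v^2I_p$. By \eqref{eq:Gamma},
\[
 \E\,\Gamma_S^2\le\sum_S\nF{\det(U_S)X_2-X_1A_S}^2=\frac{a^2}4+v^4. \qedhere
\]
\end{proof}

\subsection{Several parameters}

Let $D\subset\R^q$ be a convex body of diameter $h$, and let $x_1,\dots,x_k\in D$ with $k\ge2$. Consider weight functions $\ell_i:D\to\R$ such that
\begin{equation}\label{eq:weights}
 \sum_{i=1}^k|\ell_i(x)|\le\Lambda,\qquad\sum_{i=1}^k\ell_i(x)\pi(x_i)=\pi(x)
\end{equation}
for all $x\in D$ and all polynomials $\pi$ of total degree less than $m$, where $m\ge2$. Set
\[
 \hat f_S(x)=\Psi_S^{-1}\Big(\sum_i\ell_i(x)\Psi_S(f(x_i))\Big).
\]

\begin{theorem}\label{thm:multi}
For $0<\delta<1$ there is a constant $K$, depending only on $k$, $m$, $\Lambda$ and $\delta$, with the following property. Assume \eqref{eq:weights}. Let $f\in C^m(D,\Gr(n,p))$ satisfy \eqref{eq:A} along every unit-speed segment in $D$, and let $KLh\le1$. Let $f(x_1)=UU^T$ and $S\sim\Vol(U)$. Then, with probability at least $1-\delta$, $\hat f_S$ is defined and
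\[
 \sup_{x\in D}\dist(f(x),\hat f_S(x))\le K(Lh)^m .
\]
\end{theorem}
\begin{proof}
We take $K\ge10$ and normalize so that $x_1=0$ and $\lambda=1$. Lemma~\ref{lem:center}, applied on the segments from $0$, gives $f=[U+X]$ on $D$. By Taylor's formula, $X(x)=\Xi_x(h)$, where
\[
 \Xi_x(z)=\sum_{j=1}^mz^jE_j(x),\qquad\nF{E_j(x)}\le\tfrac12,\qquad U^TE_j(x)=0 .
\]
Here $E_j$ is a homogeneous polynomial of degree $j$ for $j<m$, and $h^mE_m$ is the remainder. Put $Y_i(z)=U+\Xi_{x_i}(z)$ and $\alpha_{S,i}(z)=\det(Y_i(z))_S/\det U_S$.

Let $\ell\in\C^k$ with $\sum_i\ell_i=1$. The matrix with rows $\ell^T,(e_2-e_1)^T,\dots,(e_k-e_1)^T$ has determinant $1$. Its inverse $T$ is thus a polynomial in $\ell_2,\dots,\ell_k$, and $Te_1=(1,\dots,1)^T$. Define
\[
 \bX(z,\ell)=(T^{-1}\otimes I_n)\,\diag\big(\Xi_{x_1}(z),\dots,\Xi_{x_k}(z)\big)\,(T\otimes I_p).
\]
This has the form \eqref{eq:block} with $d=k-1$ and $X_0=\sum_i\ell_i\Xi_{x_i}(z)$. Where $\beta_S$ and all $\alpha_{S,i}$ are nonzero, \eqref{eq:schur} reads
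\begin{equation}\label{eq:repmulti}
 \sum_i\ell_iY_i(Y_i)_S^{-1}=(U+X_0-G_S)\sum_i\ell_i(Y_i)_S^{-1},
\end{equation}
and the last sum is invertible.

On the polydisc $|z|\le1$, $|\ell_2|,\dots,|\ell_k|\le2\Lambda$, the norm $\nF\bX$ is bounded in terms of $k$, $m$ and $\Lambda$. We combine Lemma~\ref{lem:mom}, \eqref{eq:alpha}, (P) and Markov's inequality. They give $K_1=K_1(k,m,\Lambda,\delta)\ge1$ such that, with probability at least $1-\delta$,
\[
 |\alpha_{S,i}|,\ |\beta_S|,\ \nF{N_S}\le K_1\qquad(1\le i\le k)
\]
on the polydisc with halved radii. At $z=0$ we have $\alpha_{S,i}=\beta_S=1$. By (S) in the variable $z$, these functions have modulus at least $1/2$ if in addition $|z|\le1/(8K_1)$.

Fix $x\in D$ and take $\ell=\ell(x)$. Let $F$ be holomorphic near $0\in\C^{n\times p}$. For $j<m$, the coefficient of $z^j$ in $F(\Xi_x(z))$ is a polynomial in $x$ of degree at most $j$. So \eqref{eq:weights} gives
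\[
 \sum_i\ell_iF(\Xi_{x_i}(z))=F(\Xi_x(z))+\cO(z^m).
\]
Apply this to $X_0$ and to both sums in \eqref{eq:repmulti}. It follows that $G_S$, and hence $N_S$, is $\cO(z^m)$. By (S), $\nF{G_S(h,\ell)}\le2K_1(2h)^m$ for $h\le1/(8K_1)$.

At $z=h$, \eqref{eq:repmulti} shows that $\hat f_S(x)=[U+X_0-G_S]$, and \eqref{eq:weights} shows that $\nF{X_0-X(x)}\le\frac12(1+\Lambda)h^m$. Since $L=2/5$, the claim follows from \eqref{eq:lip}.
\end{proof}

\section{Worst-case examples}\label{sec:ex}

The examples in this section are evaluated in closed form.

\subsection{A geodesic in maximum-volume coordinates}\label{sec:mv}

\begin{proposition}\label{prop:mv}
Let $0<b<\sqrt{p(n-p)}$ and $S_0=\{1,\dots,p\}$. There is a unit-speed geodesic $f$ that satisfies \eqref{eq:A} with $L=1$ for every $m$ and has the following properties. For all small $t$, the set $S_0$ is the unique set of maximum volume for $f(t)$. Moreover, with $f(0)=UU^T$,
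\[
 \|U_{S_0}^{-1}\|_2^2=\det(U_{S_0})^{-2}=1+b^2,\qquad\Gamma_{S_0}\ge b^{m-1}\quad\text{for all }m\ge2 .
\]
\end{proposition}
\begin{proof}
Let $u\in\R^{n-p}$ and $v\in\R^p$ be the unit vectors with equal positive entries. Let $\theta=\arctan b$ and
\[
 f(t)=\varphi\big(\tan(\theta+t)\,uv^T\big).
\]
This is a constant projector plus the projector onto a line that rotates with unit speed in a fixed plane. So $f$ is a unit-speed geodesic, and $\|f^{(j)}\|_0=2^{j-1}\le j!$.

Up to sign, the maximal minors of $\big(\begin{smallmatrix}I_p\\B\end{smallmatrix}\big)$ are $1$ for the set $S_0$, and the square minors of $B$ for the other sets. Here $B$ has rank one, and its entries $\tan(\theta+t)/\sqrt{p(n-p)}$ lie in $(0,1)$ for small $t$. Hence $S_0$ is the unique maximizer. The singular values of $U_{S_0}$ are $1,\dots,1,\cos\theta$, which gives the two identities.

The interpolant is $\varphi(\pi(t)uv^T)$, where $\pi$ is the interpolation polynomial of $\tan(\theta+\cdot)$. For small $h$, its distance from $f(t)$ is $|\theta+t-\arctan\pi(t)|$. By \eqref{eq:dd}, $\Gamma_{S_0}$ is therefore the absolute value of the coefficient of $t^m$ in
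\[
 \frac{\tan(\theta+t)-b}{1+b^2}=\frac{\tan t}{1-b\tan t}=\sum_{j\ge1}b^{j-1}\tan^jt .
\]
All Taylor coefficients of $\tan$ are nonnegative, and the term $j=m$ contributes $b^{m-1}$.
\end{proof}

Letting $b\to\sqrt{p(n-p)}$ and using Theorem~\ref{thm:any}, we find that the supremum of $\Gamma_S/L^m$ for MV coordinates has the exact order $(p(n-p))^{(m-1)/2}$, for each fixed scheme. It does not matter on which sample the volume is maximized. For instance, take the cubic Hermite scheme with $n=1000$ and $p=10$, the dimensions of the first experiment in \cite{JZ}. For $b$ near its upper limit, the geodesic above has $\Gamma_{S_0}>9\cdot10^5$. By Theorem~\ref{thm:asym}, another set of rows has $\Gamma_S\le256$.

The example also shows that the exponent of $\kappa$ in Theorem~\ref{thm:any} is optimal. Finally, volume sampling selects $S_0$ with probability $1/(1+b^2)$. A bound for $\Gamma_S/L^m$ that holds with probability $1-\delta$ in all dimensions is thus at least $(1/\delta-1)^{(m-1)/2}$. So the exponent of $\delta$ in Theorems~\ref{thm:main} and~\ref{thm:asym} is optimal as well.

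\subsection{Linear interpolation with arbitrary rows}

\begin{proposition}\label{prop:lin}
Let $m=2$, $n\ge p+3$ and $a,v\ge0$. There is a smooth curve with speed $v$ and covariant acceleration of norm $a$ at $0$ such that $\Gamma_S^2=a^2/4+v^4$ for every $S$ with $\det U_S\ne0$.
\end{proposition}
\begin{proof}
Take orthonormal vectors $u_0,u_1,u_2\in\R^n$ whose first four entries are $\pm1/2$. Let $U=(u_0,e_5,\dots,e_{p+3})$ and $f=[U+X]$, where
\[
 X(t)=\big(tv\,u_1+\tfrac12t^2a\,u_2\big)e_1^T .
\]
The block $U_S$ is invertible exactly for $S=\{i\}\cup\{5,\dots,p+3\}$ with $i\le4$. For these sets, $U_S^{-1}(X_1)_S=\pm v\,e_1e_1^T$. By \eqref{eq:Gamma}, $\Gamma_S=\|\frac12au_2\mp v^2u_1\|_2$.
\end{proof}

Hence no rule for selecting rows can guarantee a smaller constant than the one in Theorem~\ref{thm:asym}(b), even if it knows the whole curve.

\subsection{The coordinate error is not dimension-free}\label{sec:coord}

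Let $p=1$ and let $n$ be even. Let $u$ have all entries equal to $n^{-1/2}$, and let $v$ arise from $u$ by changing half of the signs. The geodesic $f(t)=[u\cos t+v\sin t]$ satisfies \eqref{eq:A} with $L=1$. In every chart $\Psi_S$, there are $n/2$ coordinates equal to $\tan(\pi/4\pm t)$. By the series in the proof of Proposition~\ref{prop:mv}, their $m$th Taylor coefficients have modulus at least $2$. The coordinate error is therefore at least $(\sqrt{2n}-o(1))|\omega(t)|$ as $h\to0$, for every $S$. Consequently, Theorem~\ref{thm:main} cannot be obtained by improving the constant in \eqref{eq:JZ}.

\section{Summary and outlook}\label{sec:sum}

We have determined the exact modulus of continuity of the graph parameterization of $\Gr(n,p)$, and we have bounded the total interpolation error on short intervals in terms of the derivatives of the curve. The choice of rows decides whether the error constant depends on the dimensions. Maximizing the volume can cost a factor of order $(p(n-p))^{(m-1)/2}$. Sampling in proportion to the squared volume gives, with any prescribed probability less than one, a constant and an admissible step size that are independent of $n$ and $p$.

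The results concern exact arithmetic and worst-case curves. We make no claim about rounding errors or about the relative performance of the two rules on typical data. Two questions remain open. One is to find a deterministic polynomial-time rule that achieves the bound of Theorem~\ref{thm:main}. The other is to determine the optimal asymptotic constants for $m\ge3$.

\appendix
\section{Derivatives of the centered coordinates}\label{app:center}

\begin{proof}[Proof of Lemma~\ref{lem:center}]
Put $A=U^TfU$ and $F=(I-UU^T)fU$, so that $fU=UA+F$. By \eqref{eq:A}, $\dist(f(t),f(0))\le Lh\le1/10$. Let $\theta_k$ be the principal angles between $f(t)$ and $f(0)$. The eigenvalues of $A(t)$ are $\cos^2\theta_k$, so $\|A^{-1}\|_2\le1.02$. Hence $f=[U+X]$ with $X=FA^{-1}$, and no other matrix with $U^TX=0$ has this property. The singular values of $X$ are $\tan\theta_k$. Thus $X(0)=0$ and $\nF X\le\tan(1/10)<0.11$.

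For symmetric $H$, we have $\nF{(I-UU^T)HU}\le\|H\|_0$ and $\|U^THU\|_2\le\sqrt2\|H\|_0$. Fix $t$ and put $x_j=\nF{X^{(j)}(t)}/(j!\,L^j)$. The Leibniz rule for $XA=F$ and \eqref{eq:A} give
\[
 x_j\le y_j:=1.02\Big(1+\sqrt2\sum_{i=0}^{j-1}x_i\Big),\qquad1\le j\le m .
\]
Here $y_1\le5/4$ and $y_{j+1}\le(1+1.02\sqrt2)\,y_j\le\frac52y_j$. So $x_j\le\frac12(\frac52)^j$, as claimed.
\end{proof}

Since $f'(0)$ is tangent at $f(0)$, we have $A'(0)=0$. The Leibniz rule at $t=0$ then gives
\begin{equation}\label{eq:X12}
 X'(0)=(I-UU^T)f'(0)U,\qquad X''(0)=(I-UU^T)f''(0)U .
\end{equation}
The Frobenius norms of these matrices are the canonical norms of the velocity and of the covariant acceleration, the latter being the tangential component of $f''(0)$.

\end{document}
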